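# Irreducibility of Plefka's Expansion by a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Keywords:** Plefka Expansion, Legendre Transform, Bethe Approximation, Boltzmann Machines

**Abstract**

Welling and Teh proved that the Plefka expansion of the Gibbs free energy of a Boltzmann machine contains no strongly reducible diagrams. We give a proof that consists of one substitution. Summing out one side of a cut node shifts the threshold of that node, and the Legendre transform absorbs the shift. The identification of the Bethe approximation with the one- and two-node diagrams is also derived, together with the order of its error. The same substitution gives a version of the theorem for frozen clusters of nodes.

## 1 Introduction

In 1982 Plefka obtained mean field theory and its Onsager correction by expanding the free energy of a spin system in the weights at fixed means [6]. Georges and Yedidia carried the expansion to higher orders, and two conjectures came out of this work [2], [11]. The first was that no diagram in the expansion can be disconnected by removing a node. The second was that the diagrams on one or two nodes add up to the Bethe approximation. Welling and Teh proved both [10, Theorems 3 and 4]. The first is their general structural result and is our main subject.

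Results of this kind have traditionally been derived by manipulating diagrams. The prototype is Mayer's second theorem for classical gases, whose usual proof decomposes connected graphs into blocks and compares generating functions (see [7]). For the Ising model there are the vertex-renormalized linked-cluster expansion (see [1]) and the analysis of star graphs by Vasil'ev and Radzhabov [8], [9]. More recently, Kühn and Helias derived related cancellations from a recursion that tracks symmetry factors [3].

The simplest proof we know of is the variational one in [10]. It shows that the Gibbs free energy is additive across a cut node. To do so it finds the form of the optimal distribution, factorizes that distribution, and splits the free energy into two constrained problems over conditional distributions.

In this paper we keep the reduction to additivity, which is due to Welling and Teh, and prove additivity by a change of variables. The ingredients are familiar. That a branch acts on its root as an extra threshold is the basis of belief propagation [4], of vertex renormalization, and of Percus's solution of the inhomogeneous Ising chain [5]. Welling and Teh themselves shift the Lagrange multipliers by constants to remove the thresholds [10, eqn. 34], and they remark after their proof that the multiplier at the cut node compensates for changes on either side. Our observation is that a single shift, allowed to depend on the other multipliers, already proves the theorem.

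Sections 2 and 3 contain the definitions, and section 4 contains the proof. Section 5 treats the Bethe approximation. Section 6 treats frozen clusters, an extension proposed in the discussion of [10].

## 2 Model and Notation

A Boltzmann machine is defined on a finite graph with node set $V$ and links $(jk)$. Its states are $h\in\{0,1\}^V$, and its energy is

$$E(h)=-\sum_{(jk)}W_{jk}h_jh_k-\sum_j\theta_jh_j \tag{1}$$

with real weights $W_{jk}$ and thresholds $\theta_j$. A distribution $Q$ with entropy $S(Q)$ has variational free energy $F(Q)=\langle E\rangle_Q-S(Q)$. The Gibbs free energy at means $q=\{q_j\}$ is

$$G=\min_Q\,\{F(Q)\mid \langle h_j\rangle_Q=q_j\text{ for all }j\}. \tag{2}$$

For $A\subseteq V$, let $E_A$ be the sum of the terms of eqn. 1 that involve only nodes of $A$. This defines a smaller machine, with Gibbs free energy $G_A$. We write $G_j$ and $G_{jk}$ when $A$ is a node or a link, and $h_A$, $q_A$ for restrictions of vectors to $A$.

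We assume $0<q_j<1$. Nothing is lost by this. If $q_j$ is 0 or 1, then $h_j$ is constant in eqn. 2, and node $j$ contributes only the one-node term $-\theta_jq_j$ and the one-edge terms $-W_{jk}q_jq_k$. The same holds in the Bethe approximation.

## 3 The Legendre Transform and Its Diagrams

Plefka's expansion is the Taylor series, in the weights, of the Legendre transform

$$G=\max_{\lambda\in\mathbb R^V}\{\lambda\cdot q-\log Z(\lambda)\},\qquad Z(\lambda)=\sum_h e^{-E(h)+\lambda\cdot h}. \tag{3}$$

For completeness we recall why eqns. 2 and 3 agree and why the series exists. These standard facts hold on every graph.

Call the expression in braces $\Phi(\lambda)$. Keeping in $Z$ only the state with $h_j=1$ exactly when $\lambda_j>0$ gives $\Phi(\lambda)\le\max E-\sum_j|\lambda_j|\min(q_j,1-q_j)$. So $\Phi$ has a maximizer $\lambda^*$, and stationarity says that $Q^*\propto e^{-E+\lambda^*\cdot h}$ has means $q$. Every $Q$ with means $q$ satisfies $F(Q)=\Phi(\lambda^*)+\mathrm{KL}(Q\|Q^*)$, which gives eqn. 3. The Hessian of $\Phi$ is minus the covariance matrix of $h$ under a strictly positive distribution, so it is negative definite. Hence $\lambda^*$ is unique, and by the implicit function theorem $\lambda^*$ and $G$ are analytic in the weights.

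If all weights not inside $A$ vanish, then $Z$ is a product and eqn. 3 gives

$$G=G_A+\sum_{j\notin A}G_j. \tag{4}$$

In particular $G=\sum_jG_j$ at $W=0$, and the expansion has the form

$$G=\sum_jG_j+\sum_{m\ne0}c_mW^m,\qquad W^m=\prod_{(jk)}W_{jk}^{m_{jk}}. \tag{5}$$

The terms $G_j$ are the one-node diagrams. The *diagram* of $W^m$ has $m_{jk}$ edges between $j$ and $k$, and its nodes are the endpoints of these edges. As in [10], different vertices of a diagram are different nodes of the machine. Taking $A$ in eqn. 4 to be the nodes of the diagram shows that no other node occurs in $c_m$.

A diagram is *strongly reducible* if it is disconnected, or becomes so when one node is removed.

## 4 Strongly Reducible Diagrams

We can now prove Theorem 3 of [10].

**Theorem 1** *For every Boltzmann machine and all means $q$, the coefficient $c_m$ of every strongly reducible diagram is zero.*

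**Proof of Theorem 1**

Let $i$ be a cut node of the diagram, and let $R$ be the node set of one of the components left by its removal. (If the diagram is already disconnected, let $R$ be a component and $i$ any node outside it.) Put $A=V\setminus R$. Then $W^m$ contains a weight inside $A$ and a weight touching $R$. It contains no weight between $R$ and $A\setminus\{i\}$, so we may set those weights to zero without changing $c_m$.

Now carry out the sum over $h_R$ in $Z(\lambda)$. The factors that involve $R$ sum to a positive function of the single binary variable $h_i$, so

$$\sum_{h_R}e^{-(E-E_A)+\lambda_R\cdot h_R}=e^{a+bh_i}, \tag{6}$$

where $a$ and $b$ depend neither on $\lambda_A$ nor on the weights inside $A$. Thus $Z(\lambda)=e^aZ_A(\lambda'_A)$, where $\lambda'_A$ is $\lambda_A$ with $\lambda_i$ replaced by $\lambda_i+b$. Therefore

$$\lambda\cdot q-\log Z(\lambda)=\big[\lambda'_A\cdot q_A-\log Z_A(\lambda'_A)\big]+\big[\lambda_R\cdot q_R-a-bq_i\big]. \tag{7}$$

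For each fixed $\lambda_R$, the map $\lambda_A\mapsto\lambda'_A$ is a translation of $\mathbb R^A$. Maximizing first over $\lambda_A$ and then over $\lambda_R$ gives

$$G=G_A+\max_{\lambda_R}\,\{\lambda_R\cdot q_R-a-bq_i\}. \tag{8}$$

The first term involves no weight touching $R$, and the second involves no weight inside $A$. Since $W^m$ contains weights of both kinds, $c_m=0$. $\square$

### 4.1 Comparison with the Variational Proof

This proof and the one in [10] both begin by discarding weights and end by reading off a coefficient. In between, the variational proof [10, eqns. 80–88] takes four steps:

1. It forms a Lagrangian on the space of distributions and solves the stationarity equations.
2. It deduces that the two sides are conditionally independent under the optimal distribution.
3. It splits the entropy using this factorization and the fixed marginal of the cut node.
4. It recasts the result as two independent constrained minimizations over conditional distributions.

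One can avoid the stationarity equations by proving two opposite inequalities, one from the submodularity of entropy and the other by gluing optimal distributions. That variant needs an entropy inequality and a construction.

Here these steps are replaced by eqn. 7, an algebraic identity that holds for *every* $\lambda$. We need no property of the optimal distribution, no conditional independence and no decomposition of entropy. The only input is eqn. 3, the formula from which the expansion is derived in the first place.

The shift $b$ also has a familiar meaning. If $R$ is a single node $j$, eqn. 6 gives

$$b=\log\big(1+(e^{W_{ij}}-1)\,\sigma(\theta_j+\lambda_j)\big),\qquad \sigma(x)=\frac1{1+e^{-x}},$$

which is the logarithm of the belief propagation message from $j$ to $i$. In general $R$ affects $A$ only through such a message, and maximizing over $\lambda_i$ erases it.

## 5 The Bethe Approximation

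The Bethe free energy depends on a distribution $p_{jk}(h_j,h_k)$ for each link, with means $q_j$ and $q_k$. Write $\xi_{jk}=p_{jk}(1,1)$, and let $S_{jk}$ and $S_j$ be the pair and node entropies. Then

$$\mathcal G^{\rm BETHE}=-\sum_{(jk)}W_{jk}\xi_{jk}-\sum_j\theta_jq_j-\sum_jS_j-\sum_{(jk)}(S_{jk}-S_j-S_k), \tag{9}$$

and $G^{\rm BETHE}$ is its minimum over the $p_{jk}$ at fixed $q$. The next statement is Theorem 4 of [10]. As in that paper we compare with two-node machines, but we do not need to solve for $\xi_{jk}$.

**Theorem 2** *The expansion of $G^{\rm BETHE}$ in the weights consists of exactly those terms of eqn. 5 whose diagrams have one or two nodes.*

**Proof of Theorem 2**

Let $F_{jk}$ be the variational free energy of the machine on $\{j,k\}$. Since $G_j=-\theta_jq_j-S_j$, eqn. 9 equals $\sum_jG_j+\sum_{(jk)}(F_{jk}(p_{jk})-G_j-G_k)$. Each $p_{jk}$ occurs in one summand only, so eqn. 2 gives

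$$G^{\rm BETHE}=\sum_jG_j+\sum_{(jk)}(G_{jk}-G_j-G_k). \tag{10}$$

By eqn. 4 with $A=\{j,k\}$, the expansion of $G_{jk}-G_j-G_k$ consists of the terms $c_mW^m$ that involve only the weight $W_{jk}$. These are the diagrams on the nodes $j$ and $k$. $\square$

The two theorems together locate the error of the approximation.

**Corollary 1** *Every nonzero term in the expansion of $G-G^{\rm BETHE}$ is divisible by $\prod_{(jk)\in L}W_{jk}$ for some loop $L$ of the graph. In particular, if the shortest loop has $g$ links, then $G-G^{\rm BETHE}=O(\max|W_{jk}|^g)$ as $W\to0$.*

**Proof of Corollary 1**

The diagram of such a term has at least three nodes by Theorem 2. It is connected and has no cut node by Theorem 1. A tree on three or more nodes has a cut node, so the links used by the diagram contain a loop. $\square$

This is Corollary 1 of [10]. Since $g\ge3$, it also shows that $G$ and $G^{\rm BETHE}$ have the same first and second order truncations, namely the mean field and Onsager approximations [10, Theorem 5].

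## 6 Frozen Clusters

The proof of Theorem 1 uses binary states only to ensure that the multiplier at $i$ can absorb any message. The same is true of any cluster whose joint marginal is held fixed.

Let each $h_j$ now take finitely many values, and let

$$E(h)=-\sum_eW_e\,\phi_e(h_e)-\sum_j\theta_j(h_j),$$

where the $e$ are subsets of $V$ and the $\phi_e$ are arbitrary functions. Fix a strictly positive distribution $\hat Q$ and a family of *frozen clusters* $C\subseteq V$, which may overlap. Let $G$ be the minimum of $F(Q)$ over all $Q$ that have the same marginal as $\hat Q$ on each frozen cluster. The multipliers are now functions $\lambda_C(h_C)$, and

$$G=\max_\lambda\Big\{\sum_C\langle\lambda_C\rangle_{\hat Q}-\log\sum_he^{-E(h)+\sum_C\lambda_C(h_C)}\Big\}. \tag{11}$$

To see this, write the objective as $-\log\sum_he^{-E+u}$ with $u=\sum_C(\lambda_C-\langle\lambda_C\rangle_{\hat Q})$. These functions $u$ form a finite dimensional space, in which every nonzero element is nonconstant and has a positive maximum. On this space the objective therefore has a negative definite Hessian and tends to $-\infty$ as $\|u\|\to\infty$. The argument of section 3 then gives eqn. 11 and the analyticity of $G$. We again write $c_m$ for the coefficient of $W^m=\prod_eW_e^{m_e}$.

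**Theorem 3** *Partition $V$ into $A$ and $R$, and let $B\subseteq A$ be a frozen cluster. Suppose that every frozen cluster meeting $R$, and every $e$ with $m_e>0$ meeting $R$, is contained in $R\cup B$. If $W^m$ contains both a weight inside $A$ and a weight touching $R$, then $c_m=0$.*

**Proof of Theorem 3**

Set the weights absent from $W^m$ to zero. In eqn. 11, the factors that involve $R$ sum over $h_R$ to a positive function $e^{b(h_B)}$. The function $b$ depends neither on the weights inside $A$ nor on the multipliers of clusters inside $A$. Substitute $\lambda'_B=\lambda_B+b$ and maximize first over those multipliers. This gives

$$G=G_A+\max_{\{\lambda_C\,:\,C\cap R\neq\emptyset\}}\Big\{\sum_{C\cap R\ne\emptyset}\langle\lambda_C\rangle_{\hat Q}-\langle b\rangle_{\hat Q}\Big\},$$

where $G_A$ is defined by the energy terms and frozen clusters inside $A$. Neither summand involves weights of both kinds, so $c_m=0$. $\square$

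The condition on the other frozen clusters cannot be dropped. Take a binary chain with weights $W_{12}$ and $W_{23}$, and freeze $\{2\}$ and $\{1,3\}$. Replacing each $h_jh_k$ in the energy by $(h_j-q_j)(h_k-q_k)$ changes $G$ only by terms linear in the weights. At $W=0$ the optimal distribution makes $h_2$ independent of $(h_1,h_3)$, so these centered products are uncorrelated with every function of a frozen cluster. Hence the optimal $u$ does not move to first order, and the second order term of $G$ is minus half the variance of the centered interaction. The coefficient of $W_{12}W_{23}$ is therefore

$$-q_2(1-q_2)\,\mathrm{Cov}_{\hat Q}(h_1,h_3).$$

This need not vanish, although removing the frozen node 2 disconnects the diagram. Frozen clusters must thus count as connections when deciding whether a diagram has been cut.

## 7 Discussion

We have shown that the absence of strongly reducible diagrams follows from the invariance of a maximum under translation of its argument. Theorems 1 and 2 and Corollary 1 are results of Welling and Teh. Our contribution is the proof of Theorem 1 through eqn. 7, together with a precise statement and proof of the cluster extension that they anticipated. When the frozen clusters are the single nodes, Theorem 3 also extends Theorem 1 to non-binary nodes and to interactions of any order.

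Small weights are needed only to speak of a Taylor series. The decomposition in eqn. 8 holds for all real weights on any graph in which $i$ separates $R$ from the remaining nodes. The argument does not give the values of the surviving coefficients, for which diagrammatic methods such as those of [2], [3] and [9] remain useful.
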